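\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eb}{\bar\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}

\title{Rate-optimal significance bands for Gaussian autocorrelations under additive outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual significance bands of a correlogram have width of order $T^{-1/2}$, even when the autocorrelations are estimated robustly. We determine how wide they must be to remain valid when up to a fraction $\eb$ of the observations carry additive outliers that are independent of the underlying series but otherwise arbitrary. For stationary Gaussian series with a known bound on the normalized spectral density, we construct simultaneous bands and prove that their width has the best possible order. On clean data, this order is $T^{-1/4}$ if $\eb<1/3$, $T^{-1/8}$ if $1/3<\eb<7/15$, and in general $T^{-1/(4k)}$ if $\epsilon_{k-1}<\eb<\epsilon_k$, where $\epsilon_k=1-(2k)!!/(2k+1)!!$. When the actual, unknown fraction of outliers is $\epsilon$, it is $(\epsilon+T^{-1/2})^{1/(2k)}/\log(e+T\epsilon^2)$. This holds for all $\epsilon\le\eb$ if $\eb<1/2$, and for small $\epsilon$ otherwise. We also consider tests that must be valid for independent and identically distributed noise with any distribution. For every $0<\eb<1$, the smallest autocorrelation that they can detect in a clean Gaussian series, with spectral density bounded above and below, has exact order $1/\{\log T(\log\log T)^2\}$.
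\end{abstract}

\section{Introduction}

A correlogram is read against its significance bands. An autocorrelation outside them is taken as evidence that returns are predictable, or that a model is misspecified. Additive outliers (Fox, 1972) can create such evidence and can also hide it, which has motivated many robust estimators of the autocorrelation function; see, for example, Ma and Genton (2000), Chang and Politis (2016), and the survey by D\"urre, Fried and Liboschik (2015).

Inference with these estimators rests on their distribution in uncontaminated samples; see L\'evy-Leduc et al.\ (2011) for the estimator of Ma and Genton. Recently, Monta\~n\'es and Ruiz (2026) proposed three estimators based on ratios of observations, with the aim of providing a robust correlogram that comes with significance bands. These bands are also derived without outliers, and the simulations in that paper show size distortions when the outliers are serially dependent. This leaves open whether any band can keep its level under such outliers, and at what cost.

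In this paper, we answer this question for outliers that are independent of the underlying series, with arbitrary dates, signs and sizes. The analyst specifies only an upper bound $\eb$ on their proportion. For Gaussian series with a bounded spectral density, we construct bands that are valid up to $\eb$ and become narrower when the data contain fewer outliers. Their width is optimal up to a constant, unless $\eb$ is one of the thresholds $\epsilon_k=1/3,\,7/15,\,19/35,\dots$, where our bounds do not meet. We then drop Gaussianity from the null hypothesis and find the exact detection rate again. Table \ref{tab} gives the results for data that happen to be clean. They imply that a test with the usual $T^{-1/2}$ sensitivity has worst-case size tending to one, however small $\eb>0$ is.

\begin{table}[h]
\centering
\caption{Order of the smallest autocorrelation of a clean Gaussian series that can be detected by a test valid under a fraction $\eb$ of additive outliers.}
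\label{tab}
\begin{tabular}{lll}
\hline
Noise under the null & Tolerated fraction & Order\\
\hline
Gaussian white noise & $0<\eb<1/3$ & $T^{-1/4}$\\
Gaussian white noise & $1/3<\eb<7/15$ & $T^{-1/8}$\\
Gaussian white noise & $\epsilon_{k-1}<\eb<\epsilon_k$ & $T^{-1/(4k)}$\\
\textit{i.i.d.}, any distribution & $0<\eb<1$ & $1/\{\log T(\log\log T)^2\}$\\
\hline
\end{tabular}
\end{table}

The closest earlier work is Wang, Chai and Gao (2026), on confidence intervals for the mean of independent Gaussian observations with an unknown fraction $\epsilon$ of shifts. With unknown variance and $\eb\le1/3$, they attain length $T^{-1/8}+\epsilon^{1/4}/\log^{1/2}(e+T\epsilon^2)$ and prove the lower bound $T^{-1/8}$. They also discover that the exponent of their lower bound changes at $1/3$ and $7/15$; see Carpentier and Verzelen (2019) for a related change at $1/3$. We take from them the idea of certifying the outlier distribution through its trigonometric moments.

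We go beyond their results in three ways. First, we obtain matching upper and lower bounds between all consecutive thresholds, including the dependence on $\epsilon$. For small $\epsilon$, this also gives the optimal length for the mean. Second, \textit{i.i.d.}\ outliers cannot create autocorrelation, so we need dependent ones, and we construct them without moving the thresholds. Third, the distribution-free rate comes from a different mechanism, related to Cram\'er's decomposition theorem, and has no counterpart that we know of.

Section \ref{sec:prelim} sets out the model and the thresholds. Section \ref{sec:gauss} constructs the bands and proves their optimality. Section \ref{sec:free} treats noise with an unknown distribution, and Section \ref{sec:concl} concludes.

\section{Autocorrelation function: Inference under contamination}
\label{sec:prelim}

In this section, we define the contamination model and collect the facts used later.

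\subsection{Additive outliers}

The observations are
\begin{equation}
\label{eq:model}
y_t=\mu+x_t+\theta_t,\qquad t=1,\dots,T,
\end{equation}
where $x_t$ is a zero-mean stationary Gaussian process with variance $\sigma^2>0$ and autocorrelations $\rho(h)=(2\pi)^{-1}\int_{-\pi}^{\pi}\cos(h\omega)f(\omega)\,d\omega$. White noise has $f\equiv1$. The parameters $\mu$, $\sigma$ and $f$ are unknown, and $f\le M$ for a known $M$. The vector $\theta$ is independent of the process $x$. We write $\cP(\epsilon)$ for the set of these models in which $\theta$ has at most $\epsilon T$ non-zero coordinates. Isolated outliers, patches and deterministic patterns are all allowed.

We consider the lags $1\le h\le H=\lfloor T/\log T\rfloor$. A confidence band is a family of intervals $I(h)$. It declares $\rho(h)$ significant when $0\notin I(h)$. The constants $c$, $C$ and $T_0$ are positive and may change from line to line. They may depend on $\eb$, $M$, the integer $k$ introduced below and the error probabilities $\alpha$ and $\delta$, but not on $T$, $\epsilon$, $h$ or the model. Throughout, $Z$ is standard normal with density $g$, and $\widehat G(u)=\int e^{iux}\,dG(x)$.

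We use three standard inequalities; see Boucheron, Lugosi and Massart (2013). A $K$-Lipschitz function of a standard normal vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2K^2)}$. For a function of $T$ independent variables that changes by at most $K$ when one of them changes, the bound is $2e^{-2a^2/(TK^2)}$. Finally, the total variation distance between two product laws is at most the square root of the sum of the $\chi^2$ divergences between their factors.

\subsection{The thresholds}

Let $\epsilon_0=0$ and, for $k\ge1$, define
\begin{equation}
\label{eq:rate}
\epsilon_k=1-\frac{2\cdot4\cdots(2k)}{3\cdot5\cdots(2k+1)},\qquad
R_k(\epsilon)=\frac{(\epsilon+T^{-1/2})^{1/(2k)}}{\log(e+T\epsilon^2)}.
\end{equation}
Then $\epsilon_k\uparrow1$ and $R_k(0)=T^{-1/(4k)}$. Let $q_j$ be the Hermite polynomials, orthonormal with respect to $g$, and put $S_n(\zeta)=\sum_{j=0}^n|q_j(\zeta)|^2$. The function $1/S_n$ is the Christoffel function, which bounds the atoms of a law whose first $2n$ moments are standard normal; see Akhiezer (1965).

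\begin{lemma}
\label{lem:hermite}
For every $k\ge0$ and complex $\zeta$, $S_{2k}(\zeta)\ge S_{2k}(0)=S_{2k+1}(0)=1/(1-\epsilon_k)$.
\end{lemma}

\begin{proof}
The equalities follow by induction from $q_{2j+1}(0)=0$ and $q_{2j}(0)^2=4^{-j}\binom{2j}{j}$. The zeros of $q_j$ are real, so $|q_j(\zeta)|\ge|q_j(\operatorname{Re}\zeta)|$, and it suffices to consider real $x$. The identities $q_j'=\sqrt j\,q_{j-1}$ and $xq_j=\sqrt{j+1}\,q_{j+1}+\sqrt j\,q_{j-1}$ give, on pairing consecutive terms,
\[
S_{2k}'(x)=2\sum_{j=1}^{2k}\sqrt j\,q_j(x)q_{j-1}(x)=2x\sum_{j=1}^kq_{2j-1}(x)^2 .
\]
Hence the minimum is at zero.
\end{proof}

\section{Valid bands via ratios of characteristic functions}
\label{sec:gauss}

In this section, we show that the data reveal how much distortion the outliers can have caused. We turn this information into a band, and prove that no valid band is narrower in order.

\subsection{A bound on the dispersion of the outliers}

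The trigonometric moments $c_j$ of a normal variable satisfy $c_j=c_1^j|c_1|^{j^2-j}$. A variable with a large atom can nearly satisfy these identities only if it is nearly constant modulo $2\pi$.

\begin{lemma}
\label{lem:atom}
Let $k\ge1$ and $p>1-\epsilon_k$. There are $J_0$ and $C$, depending only on $k$ and $p$, with the following property. If a real variable $W$ has an atom of mass at least $p$, and $c_j=Ee^{ijW}$, then
\[
1-|c_1|\le C\Delta^{1/(2k)},\qquad\text{where }\Delta=\max_{1\le j\le J_0}\big|c_j-c_1^j|c_1|^{j^2-j}\big| .
\]
\end{lemma}

\begin{proof}
Shifting $W$ changes neither side, so assume $c_1=e^{-v/2}$ with $0<v\le\infty$; the case $v=0$ is trivial. Then $|c_j-e^{-vj^2/2}|\le\Delta$ for $1\le|j|\le J_0$. Let $w_0$ be the atom, and take $J_0\ge2k$.

For a complex polynomial $P$ of degree at most $2k$ with $E|P(Z)|^2=1$, put
\[
P_v(w)=P\Big(\frac{e^{iw}-1}{i\sqrt v}\Big)=\sum_{j=0}^{2k}a_je^{ijw}.
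\]
For $v\le1$ we have $\sum|a_j|\le Cv^{-k}$. As $v\to0$, dominated convergence gives $E|P_v(\sqrt vZ)|^2\to1$, uniformly in $P$. Write $p/(1-\epsilon_k)=1+2\gamma$ with $\gamma>0$, and choose $v_0\le1$ such that this expectation is at most $1+\gamma$ for $v\le v_0$.

Suppose $v\le v_0$. Set $\zeta=(e^{iw_0}-1)/(i\sqrt v)$ and $P=S_{2k}(\zeta)^{-1/2}\sum_{j\le2k}\overline{q_j(\zeta)}\,q_j$. Then $|P_v(w_0)|^2=S_{2k}(\zeta)$, and Lemma \ref{lem:hermite} gives
\[
1+2\gamma\le E|P_v(W)|^2\le E|P_v(\sqrt vZ)|^2+\Delta\Big(\sum|a_j|\Big)^2\le1+\gamma+C\Delta v^{-2k}.
\]
Thus $1-c_1\le v\le C\Delta^{1/(2k)}$.

For $v>v_0$, we use the following inequality, which holds for every $J$:
\begin{equation}
\label{eq:fejer}
p\le E\Big|\frac1{J+1}\sum_{j=0}^Je^{ij(W-w_0)}\Big|^2\le\frac1{J+1}\Big(1+2\sum_{j=1}^J|c_j|\Big).
\end{equation}
It yields $p\le(J_0+1)^{-1}\sum_{j\in\mathbb Z}e^{-v_0j^2/2}+2\Delta$. For large $J_0$ this forces $\Delta\ge p/4$, and the claim follows by enlarging $C$.
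\end{proof}

Inequality (\ref{eq:fejer}) holds for an atom of any mass $p>0$. It shows that $\max_{1\le j\le J}|c_j|\ge p/4$ whenever $J\ge2/p$.

\subsection{The band}

Consider the empirical characteristic functions
\[
\phi(u)=\frac1T\sum_{t=1}^Te^{iuy_t},\qquad
\psi_h^{\pm}(u)=\frac1{T-h}\sum_{t=1}^{T-h}e^{iu(y_{t+h}\pm y_t)} .
\]
For a fixed integer $J$, define
\[
\ell(u)=\min_{1\le j\le J}\frac{-2\log|\phi(ju)|}{j^2},\qquad
\ell_h(u)=\min_{1\le j\le J}\frac{-\log|\psi_h^-(ju)|}{j^2}.
\]
These estimate $\sigma^2u^2$ and $\sigma^2u^2(1-\rho(h))$, so $1-\ell_h(u)/\ell(u)$ estimates $\rho(h)$. Variance estimators of this type are known for independent data; see Jin and Cai (2007), Comminges et al.\ (2021), and Kotekal and Gao (2025). The accuracy of the estimator is measured by
\[
D(u)=\min\Big\{1,\ \max_{1\le j\le J}\Big|\frac{\phi(ju)}{\phi(u)^j|\phi(u)|^{j^2-j}}-1\Big|\Big\},\qquad
\eta(u)=\Big(D(u)+\frac{e^{3J^2\ell(u)}}{\sqrt T}\Big)^{1/(2k)},
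\]
with $D(u)=1$ if $\phi(u)=0$. The Gaussian factor of the characteristic function cancels in the ratio defining $D$.

We use dyadic frequencies $u=2^n$, $n\in\mathbb Z$. Call $u$ admissible if $\ell(u')\le\bar\ell=\log T/(60J^2)$ for all dyadic $u'\le u$. Given constants $C_0$ and $\eta_0$, the interval $I(h)$ consists of all $r\in[-1,1]$ such that
\begin{equation}
\label{eq:band}
|\ell_h(u)-(1-r)\ell(u)|\le C_0\,\eta(u)\quad\text{for every admissible $u$ with $\eta(u)\le\eta_0$.}
\end{equation}

\begin{theorem}
\label{th:upper}
Let $k\ge1$, $0<\eb<\epsilon_k$ and $0<\alpha<1$. There are $J$, $C_0$, $\eta_0$ and $\epsilon_*\in(0,\eb]$, depending only on $k,\eb,M,\alpha$, with $\epsilon_*=\eb$ if $\eb<1/2$, such that the following holds for $T\ge T_0$. For every $\epsilon\le\eb$ and every model in $\cP(\epsilon)$, with probability at least $1-\alpha$:
\begin{enumerate}
\item[(i)] $\rho(h)\in I(h)$ for all $h\le H$; and
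\item[(ii)] if $\epsilon\le\epsilon_*$, every $I(h)$ has length at most $CR_k(\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p=1-\eb$ and take $J\ge\max(J_0,2/p)$. If $\eb<1/2$, also take $J\ge2/(1/2-\eb)$ and $\eta_0=\infty$. We condition on $\theta$ and write $s=\sigma u$. The means of $\phi(ju)$ and $\psi^-_h(ju)$ are $e^{-j^2s^2/2}c_j$ and $e^{-j^2s^2(1-\rho(h))}b_j$, where
\[
c_j=\frac1T\sum_te^{iju(\mu+\theta_t)},\qquad b_j=\frac1{T-h}\sum_te^{iju(\theta_{t+h}-\theta_t)}.
\]

\emph{Sampling error.} The covariance matrix of $x$ has norm at most $M\sigma^2$. Hence the real and imaginary parts of $\phi(ju)$ and $\psi_h^{\pm}(ju)$ are $Cs/\sqrt T$-Lipschitz functions of a standard normal vector. A deviation of $\phi(ju)$ larger than $C_1(1+s^2)/\sqrt T$ therefore has probability at most $4\exp\{-cC_1^2(s+1/s)^2\}$. For large $C_1$, these probabilities sum to at most $\alpha/2$ over all $j\le J$ and dyadic $u$, whatever $\sigma$ is. The same holds for all the $\psi_h^-(ju)$, $h\le H$, if the deviation is multiplied by $\sqrt{\log T}$. We work on the event, of probability at least $1-\alpha$, on which none of these deviations occurs.

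Let $\tilde c_j=e^{j^2s^2/2}\phi(ju)$, $\tilde b_j=e^{j^2s^2(1-\rho(h))}\psi^-_h(ju)$ and $\tau=e^{3J^2s^2}/\sqrt T$. If $s^2\le5\bar\ell$, then $\tau\le T^{-1/4}$ and
\begin{equation}
\label{eq:noise}
|\tilde c_j-c_j|\le C\tau,\qquad|\tilde b_j-b_j|\le C\tau\sqrt{\log T}\le C\sqrt\tau .
\end{equation}
By definition,
\begin{equation}
\label{eq:ell}
\ell(u)-s^2=\min_j\frac{-2\log|\tilde c_j|}{j^2},\qquad
\ell_h(u)-s^2(1-\rho(h))=\min_j\frac{-\log|\tilde b_j|}{j^2}.
\end{equation}

\emph{Admissible frequencies.} The empirical law of $u(\mu+\theta_t)$ has an atom of mass at least $p$, so $p/4\le\max_j|c_j|\le1$. Therefore
\begin{equation}
\label{eq:rough}
-C\tau\le\ell(u)-s^2\le C\qquad\text{if }s^2\le5\bar\ell .
\end{equation}
Some dyadic $u$ has $5\bar\ell/4<s^2\le5\bar\ell$, and at this frequency $\ell(u)>\bar\ell$ for large $T$. Consequently, every admissible frequency has $s^2\le5\bar\ell$.

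\emph{Coverage.} Fix an admissible $u$. By (\ref{eq:rough}), $e^{3J^2\ell(u)}/\sqrt T$ and $\tau$ agree up to constant factors, so $\sqrt\tau\le C\eta(u)$. The ratio in $D(u)$ equals $\tilde c_j/(\tilde c_1^j|\tilde c_1|^{j^2-j})$, and the map $z\mapsto z^j|z|^{j^2-j}$ is Lipschitz on $|z|\le2$. Hence $\Delta\le C(D(u)+\tau)$, which is trivial if $D(u)=1$. Lemma \ref{lem:atom} now gives
\begin{equation}
\label{eq:cert}
1-|c_1|\le C\eta(u).
\end{equation}
This controls all lags at once. Indeed, with $e_t=e^{iu(\mu+\theta_t)}$,
\[
1-\operatorname{Re}b_1=\frac1{2(T-h)}\sum_{t\le T-h}|e_{t+h}-e_t|^2\le\frac2{T-h}\sum_{t\le T}|e_t-c_1|^2\le8(1-|c_1|).
\]
By (\ref{eq:noise}), both minima in (\ref{eq:ell}) are at least $-C\eta(u)$. Taking $j=1$ shows that they are at most $C\eta(u)$, provided that $\eta(u)$ is below a small constant. If $\eb\ge1/2$, let $\eta_0$ be that constant.

If $\eb<1/2$, then for large $T$ at least a fraction $1/2-\eb$ of the differences $\theta_{t+h}-\theta_t$ vanish. By (\ref{eq:fejer}), $\max_j|b_j|\ge c$. Both minima are then at most $C$, so the bound $C\eta(u)$ holds for larger $\eta(u)$ too. In either case, eliminating $s^2$ from (\ref{eq:ell}) shows that $r=\rho(h)$ satisfies (\ref{eq:band}) when $C_0$ is large.

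\emph{Length.} Let $S=\log(e+T\epsilon^2)/(240J^2)$, so that $S\le\bar\ell/2$. Let $u_*$ be the dyadic frequency with $S/4<\sigma^2u_*^2\le S$. By (\ref{eq:rough}), it is admissible and $\ell(u_*)\ge S/8$. For dyadic $u\le u_*$, we have $\tau\le(e+T\epsilon^2)^{1/2}/\sqrt T$. Also, $|c_j-e^{iju\mu}|\le2\epsilon$, whence $D(u)\le C(\epsilon+\tau)$. Thus
\begin{equation}
\label{eq:eta}
\eta(u)\le C(\epsilon+T^{-1/2})^{1/(2k)}\qquad\text{for dyadic }u\le u_* .
\end{equation}
If $\eb\ge1/2$, choose $\epsilon_*$ and $T_0$ so that this is at most $\eta_0$. The length of $I(h)$ is then at most $2C_0\eta(u_*)/\ell(u_*)\le CR_k(\epsilon)$.
\end{proof}

Two features of Theorem \ref{th:upper} deserve comment. First, the band uses neither $\epsilon$ nor $\sigma$. Second, on clean data it shrinks polynomially even if one insists on validity under 99\% of outliers. Some restriction on $\epsilon$ is then unavoidable, because very large outliers at every other date erase the sign of $\rho(1)$.

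\subsection{Optimality of the band}

The lower bound combines moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wang, Chai and Gao (2026), with matching of characteristic functions on an interval, as in Cai and Jin (2010). We need a variable that is often exactly zero and yet imitates a small normal variable with a prescribed mean. Serially correlated means will then produce spurious autocorrelation.

Fix an even Schwartz function $\kappa$ with $0\le\widehat\kappa\le1$ and $\widehat\kappa=1$ on $[-2,2]$. Let $w_U(x)=U/\{\pi(1+U^2x^2)\}$ and $\Pi=(1-\lambda)\delta_0+\lambda w_U$, where $\delta_z$ is the point mass at $z$.

\begin{lemma}
\label{lem:round}
Let $k\ge1$ and $0<p<1-\epsilon_{k-1}$. There are $z_0\in(0,1]$ and $b_0,C_*,C\ge1$, depending only on $k$ and $p$, with the following property. Let $0<v\le1/4$. Suppose that either $\lambda=U=0$, or $U\ge1$ and $C_*(vU^2)^{2k}\le\lambda\le1/2$. Then there are laws $G_{z,v}$, measurable in $|z|\le z_0$, such that
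\[
G_{z,v}(\{0\})\ge(1-\lambda)p,\qquad G_{z,v}([-b_0\sqrt v,b_0\sqrt v])\ge1-\lambda,
\]
\[
\chi^2\big(G_{z,v}*N(0,1),\ \Pi*N(z\sqrt v,1+v)\big)\le Cv^{4k}e^{-U^2/32}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hermite} and continuity, $pS_{2k-1}(-z)<1$ on some interval $|z|\le z_0$. Define $\Lambda_z(P)=EP(z+Z)-pP(0)$. By the Cauchy--Schwarz inequality in the Hermite basis, $\Lambda_z(P^2)>0$ for every non-zero real $P$ of degree less than $2k$. The Gauss quadrature theorem (Akhiezer, 1965) then represents $\Lambda_z$, on polynomials of degree less than $4k$, by a positive measure on $2k$ nodes. The nodes and weights are continuous in $z$, so the nodes lie in a fixed interval $[-b_0,b_0]$. Adding $p\delta_0$ gives the law of a variable $Y_1$ whose moments of order less than $4k$ are those of $Y_2=z+Z$.

Let $Q$ and $N$ be the laws of $\sqrt vY_1$ and $\sqrt vY_2$, and let $\nu=N-Q$. For a smooth $F$ with bounded derivatives, Taylor's formula gives
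\begin{equation}
\label{eq:taylor}
|\nu*F(x)|\le v^{2k}\sum_{n=1,2}E\Big[Y_n^{4k}\int_0^1|F^{(4k)}(x-a\sqrt vY_n)|\,da\Big].
\end{equation}
Put $K(x)=U\kappa(Ux)e^{-4x^2}$, so that $K=0$ if $U=0$, and define
\[
G_{z,v}=(1-\lambda)(Q+\nu*K)+\lambda N*w_U .
\]
This measure has total mass one. If $U\ge1$, then $vU^2\le1$ and $|K^{(4k)}|\le CU^{4k}w_U$. Moreover, $w_U(x-t)/w_U(x)$ and its reciprocal are at most $2(1+U^2t^2)$. Hence $|\nu*K|\le C(vU^2)^{2k}w_U$ by (\ref{eq:taylor}), and $N*w_U\ge cw_U$. For large $C_*$, we conclude that $G_{z,v}\ge(1-\lambda)Q$, which proves the first two claims.

The two densities in the divergence differ by $(1-\lambda)\nu*F$, where $F=g-K*g$. The second density is at least $cg$, because $(x-z\sqrt v)^2/(1+v)\le x^2+z^2$. So the divergence is at most $C\int(\nu*F)^2/g$.

For $U\ge1$, we have $\widehat K(u)=E\widehat\kappa((u+\sqrt8Z)/U)\in[0,1]$, and $1-\widehat K(u)\le2e^{-U^2/16}$ for $|u|\le U$. Fourier inversion gives $|F^{(4k)}|\le Ce^{-U^2/16}$. We also have $|F^{(4k)}(x)|\le Ce^{-0.4x^2}$, since $|g^{(4k)}(x)|\le Ce^{-0.45x^2}$ and $4t^2+0.45(x-t)^2\ge0.4x^2$. The geometric mean of the two bounds, with weights $1/4$ and $3/4$, is
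\[
|F^{(4k)}(x)|\le Ce^{-U^2/64}e^{-0.3x^2},
\]
and this holds for $U=0$ too. The norm of $e^{-0.3(x-t)^2}$ in $L^2(dx/g)$ is $Ce^{3t^2/2}$. Since $v\le1/4$, $E[Y_n^{4k}e^{3vY_n^2/2}]\le C$. Minkowski's inequality applied to (\ref{eq:taylor}) completes the proof.
\end{proof}

\begin{theorem}
\label{th:lower}
Let $k\ge1$, $\epsilon_{k-1}<\eb<1$, $M\ge4$ and $0<\delta<1$. There are $c,\beta>0$ such that the following holds for $T\ge T_0$. Let $0\le\epsilon\le\eb$, $h\le H$ and $|r|\le cR_k(\epsilon)$, and let $f$ be a normalized spectral density with $1/M\le f\le M/2$. Then there are a model in $\cP(\epsilon)$ with spectral density $f$, and a model in $\cP(\eb)$ with spectral density
\begin{equation}
\label{eq:fprime}
\frac{f(\omega)-\beta|r|-2r\cos(h\omega)}{1-\beta|r|},
\end{equation}
under which the laws of $(y_1,\dots,y_T)$ are within $\delta$ in total variation.
\end{theorem}

\begin{proof}
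Assume $r\ne0$. Choose $p$ with $1-\eb<p<1-\epsilon_{k-1}$, and $0<c_1\le\delta/12$ with $1-p+3c_1<\eb$. With the constants of Lemma \ref{lem:round}, put
\[
\gamma=\frac{z_0}{2b_0},\qquad a^2=\frac1{8M},\qquad v=\frac{|r|}{a^2\gamma^2},\qquad\beta=2+\gamma^{-2}.
\]
If $\epsilon\le T^{-1/2}$, take $\lambda=U=0$. Otherwise take $\lambda=c_1\epsilon$ and $U^2=32\log(e+T\epsilon^2)$. For small $c$, Lemma \ref{lem:round} applies to both $v$ and $\gamma^2v$, and $Tv^{4k}e^{-U^2/32}$ is as small as we wish.

Write $(\nabla\zeta)_t=\zeta_t+\operatorname{sign}(r)\zeta_{t-h}$. The squared gain of this filter is $A(\omega)=2+2\operatorname{sign}(r)\cos(h\omega)$. Draw $\zeta_t$ independently from $G_{0,\gamma^2v}$, and set $z_t=(\nabla\zeta)_t/\sqrt v$. Given $\zeta$, draw $\vartheta_t$ independently, from $G_{z_t,v}$ if $|z_t|\le z_0$ and from $\Pi*N(z_t\sqrt v,v)$ otherwise. The latter case has probability at most $2\lambda$, so $P(\vartheta_t\ne0)\le1-p+3\lambda$.

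Let $\xi,\xi'$ be standard Gaussian white noises, and let $o,o'$ be \textit{i.i.d.}\ sequences with law $\Pi$. Let $x^0$ be a stationary Gaussian process with spectral density $f-a^2\{1+v+(1+\gamma^2v)A\}$, which is non-negative. Take all these mutually independent and independent of $(\zeta,\vartheta)$, and consider
\begin{align*}
y^{(0)}&=x^0+a(\nabla\xi'+\xi)+a\vartheta,\\
y^{(1)}&=x^0+a\big\{\nabla(\xi'+\zeta)+\sqrt{1+v}\,\xi\big\}+ao,\\
y^{(2)}&=x^0+a\big\{\sqrt{1+\gamma^2v}\,\nabla\xi'+\sqrt{1+v}\,\xi\big\}+a(o+\nabla o').
\end{align*}
Given $\zeta$, passing from $y^{(0)}$ to $y^{(1)}$ replaces the $T$ independent variables $\xi_t+\vartheta_t$ by variables with laws $\Pi*N(z_t\sqrt v,1+v)$. Passing from $y^{(1)}$ to $y^{(2)}$ replaces the $T+h$ independent variables $\xi'_t+\zeta_t$ by variables with law $\Pi*N(0,1+\gamma^2v)$. By Lemma \ref{lem:round}, the two steps together cost at most $C(Tv^{4k}e^{-U^2/32})^{1/2}\le\delta/2$ in total variation.

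The Gaussian part of $y^{(2)}$ has spectral density $f$. That of $y^{(0)}$ has spectral density $f-a^2v(1+\gamma^2A)$, whose normalized version is (\ref{eq:fprime}). The latter is at most $M$, because $\beta|r|\le1/2$.

It remains to count the outliers. By Markov's inequality, $o+\nabla o'$ has more than $\epsilon T$ non-zero coordinates with probability at most $3c_1\le\delta/4$. The variables $\vartheta_t$ and $\vartheta_{t'}$ are independent unless $|t-t'|\in\{0,h\}$. By Chebyshev's inequality, $\vartheta$ has more than $\eb T$ non-zero coordinates with probability at most $C/T\le\delta/4$. Replace each outlier vector by zero when it exceeds its limit. This preserves independence from the Gaussian part and costs at most $\delta/2$.
\end{proof}

\begin{corollary}
\label{cor:opt}
Let $\epsilon_{k-1}<\eb<\epsilon_k$, $M\ge4$, $\epsilon\le\epsilon_*$, $h\le H$ and $T\ge T_0$.
\begin{enumerate}
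\item[(i)] Suppose that an interval covers $\rho(h)$ with probability at least $1-\alpha$ on $\cP(\eb)$. For every $1/M\le f\le M/2$, it has length at least $cR_k(\epsilon)$, with probability at least $1-2\alpha-\delta$, under some model in $\cP(\epsilon)$ with spectral density $f$.
\item[(ii)] Suppose that a test has size at most $\alpha$ over the white noise models in $\cP(\eb)$. Its power is at most $\alpha+\delta$ against some model in $\cP(\epsilon)$ with $\rho(h)=cR_k(\epsilon)$. Conversely, the band (\ref{eq:band}) gives a test of size at most $\alpha$ with power at least $1-\alpha$ on $\cP(\epsilon)$ whenever $\max_{h\le H}|\rho(h)|>CR_k(\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The autocorrelation of order $h$ under (\ref{eq:fprime}) is $(\rho(h)-r)/(1-\beta|r|)$. If $r\rho(h)\le0$, it differs from $\rho(h)$ by at least $|r|$. Under the first model of Theorem \ref{th:lower}, the interval contains both values with probability at least $1-2\alpha-\delta$, which proves (i). For (ii), take $f=1+2r\cos(h\omega)$, so that (\ref{eq:fprime}) is white noise. The converse is Theorem \ref{th:upper}.
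\end{proof}

The lower bound concerns a single lag, so simultaneous coverage costs only a constant. Note also that Theorem \ref{th:lower} applies with $k=1$ to every $\eb>0$. Hence any test with power tending to one against the clean Gaussian MA(1) model with $\rho(1)=T^{-1/3}$ has worst-case size tending to one. This includes the band of Bartlett (1946) and the plug-in band of Monta\~n\'es and Ruiz (2026). For $\epsilon=0$, the outliers responsible can be drawn at independent Bernoulli dates, apart from the final truncation. They are small, of order $T^{-1/(8k)}$, and only their values are serially dependent.

\subsection{The mean}

The same tools apply to the problem of Wang, Chai and Gao (2026), here with a bounded number of outliers and with dependent noise.

\begin{corollary}
Let $\epsilon_{k-1}<\eb<\epsilon_k$ and $T\ge T_0$. There is an interval that covers $\mu$ with probability at least $1-\alpha$ on $\cP(\eb)$ and, for all $\epsilon$ below a positive constant, has length at most $C\sigma R_k(\epsilon)^{1/2}$ with probability at least $1-\alpha$ on $\cP(\epsilon)$. Any interval with this coverage has length at least $c\sigma R_k(\epsilon)^{1/2}$, with probability at least $1-2\alpha-\delta$, under some white noise model in $\cP(\epsilon)$.
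\end{corollary}

\begin{proof}
Take the convex hull of the points $m$ such that $|e^{imu}-\phi(u)/|\phi(u)||\le C\eta(u)^{1/2}$ for all admissible $u$ with $\phi(u)\ne0$. We work on the event in the proof of Theorem \ref{th:upper}. Since $(1-\eb)|e^{i\mu u}-c_1|^2\le1-|c_1|^2$, (\ref{eq:noise}) and (\ref{eq:cert}) show that $\mu$ is such a point. For any other, (\ref{eq:eta}) gives
\[
|e^{i(m-\mu)u}-1|\le C(\epsilon+T^{-1/2})^{1/(4k)}\le1/2\qquad\text{for all dyadic }u\le u_* .
\]
If $|m-\mu|u_*>1$, one of these frequencies would have $|m-\mu|u\in(1,2]$, a contradiction. The inequality at $u_*$ therefore gives $|m-\mu|\le C\sigma R_k(\epsilon)^{1/2}$.

For the converse, compare \textit{i.i.d.}\ samples from the two laws in Lemma \ref{lem:round}, with $z=z_0$ and $v=cR_k(\epsilon)$. Choose $p,\lambda,U$ and truncate the outliers as in Theorem \ref{th:lower}. The two laws are within $\delta$, and the values of $\mu$ differ by $z_0\sqrt v$.
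\end{proof}

\section{Noise with an unknown distribution}
\label{sec:free}

The band (\ref{eq:band}) relies on Gaussianity to detect small outliers. In this section, the null hypothesis is the larger class $\cN(\eb)$ of models (\ref{eq:model}) in which the $x_t$ are \textit{i.i.d.}\ with any distribution. As before, $\theta$ is independent of $x$ and has at most $\eb T$ non-zero coordinates. We show that the detection rate becomes
\[
r_T=\frac1{\log T\,(\log\log T)^2}.
\]

\subsection{A distribution-free test}

The following lemma is the key step. Its proof begins like Sapogov's proof of the stability of Cram\'er's theorem; see Linnik and Ostrovskii (1977). The atom then allows us to continue an identity analytically beyond the frequencies at which it can be observed. Distances between laws in this subsection are supremum distances between distribution functions.

\begin{lemma}
\label{lem:cramer}
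Let $\Gamma$, $A$ and $B$ be symmetric laws with $B(\{0\})\ge b>0$, and let $0\le r\le1$. Suppose that $\Gamma*B$ is within $e^{-L}$ of $N(0,1)$, and that $\Gamma*A$ is within $e^{-L}$ of $N(0,1-r)$. Then $r\le C/(L\log^2L)$ for $L\ge L_0$, where $C$ and $L_0$ depend only on $b$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{2L}$. By symmetry, each of the three laws puts mass at most $8e^{-L}$ outside $[-t,t]$. Move this mass to zero. The transforms are now entire, and the two distances are at most $17e^{-L}$. Put $\varrho=\sqrt L/10$. For complex $|z|\le\varrho$, integration by parts shows that the transform of each convolution differs from the corresponding normal transform by at most
\[
|z|\Big(68\,t\,e^{-L+2t\varrho}+2\int_{2t}^\infty e^{\varrho x-x^2/2}dx\Big)\le e^{-0.6L}.
\]
The normal transforms have modulus at least $e^{-L/200}$ on this disc. Hence $\widehat B$ has no zeros there, and
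\begin{equation}
\label{eq:AB}
\widehat A(z)e^{-rz^2/2}=\widehat B(z)\{1+O(e^{-L/2})\},\qquad|z|\le\varrho .
\end{equation}

For $X>0$, the probability density $(1-|u|/X)_+/X$ has a non-negative transform, so it gives $\widehat B$ an average of at least $b$. Since $\widehat B\le1$ on the real line,
\begin{equation}
\label{eq:set}
\{u\in[-X,X]:\widehat B(u)\ge b/2\}\quad\text{has measure at least }bX/2 .
\end{equation}

By symmetry, $\widehat\Gamma(i\varrho)\ge1$, so $|\widehat B(z)|\le\widehat B(i\varrho)\le2e^{\varrho^2/2}$ on the disc. The Borel--Carath\'eodory inequality gives $|\log\widehat B|\le L$ for $|z|\le\varrho/2$. On the set (\ref{eq:set}) with $X=\varrho/4$, $\log\widehat B$ is real and bounded in modulus by $\log(2/b)$. Put $a=\varrho/8$. In the upper half of the disc $|z|<\varrho/2$, this set has harmonic measure at least $\gamma\in(0,1)$ as seen from $ia$. By scaling, $\gamma$ depends only on $b$. Since $\log|\log\widehat B|$ is subharmonic,
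\[
\log\widehat B(ia)\le CL^{1-\gamma}.
\]

Now let $F(z)=\widehat A(z)e^{-rz^2/2}-\widehat B(z)$. Throughout the strip $|\operatorname{Im}z|\le a$, (\ref{eq:AB}) at $ia$ gives
\[
|F(z)|\le\widehat A(ia)e^{ra^2/2}+\widehat B(ia)\le3\widehat B(ia).
\]
On the segment $[-ia,ia]$, (\ref{eq:AB}) gives $|F|\le Ce^{-L/2}\widehat B(ia)$. The function $F(z)\exp\{\frac L2e^{-\pi z/(2a)}\}$ is thus bounded on the right half of the strip, and has modulus at most $C\widehat B(ia)$ on its boundary. By the Phragm\'en--Lindel\"of principle, the same bound holds inside. For $0\le u\le X=(\gamma a/\pi)\log L$ and large $L$, we obtain
\[
|F(u)|\le C\exp\big(CL^{1-\gamma}-\tfrac12L^{1-\gamma/2}\big)\le b/4 .
\]
By (\ref{eq:set}) and evenness, some $u\in[bX/5,X]$ has $\widehat B(u)\ge b/2$. At this point, $e^{-ru^2/2}\ge\widehat B(u)+F(u)\ge b/4$. Hence $r\le C/X^2$, as claimed.
\end{proof}

Put $d_T=T^{-1/4}$. The test rejects if one of the following occurs for some $h\le H$ and some choice of sign:
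\begin{enumerate}
\item[(a)] for some $m,m'$, $s>0$ and $r\in[C_2r_T,1]$, the empirical laws of $y_t$ and $y_{t+h}\pm y_t$ are within $d_T$ of $N(m,s^2)$ and $N(m',2s^2(1-r))$, respectively;
\item[(b)] $\eb<1/2$ and, for some $u\in\{n/T:1\le n\le T^2\}$,
\[
|\psi^\pm_h(u)|>(1-2\eb)^{-2}(|\phi(u)|+d_T)^2+d_T .
\]
\end{enumerate}

\begin{theorem}
\label{th:free}
Let $0<\eb<1$. For a large enough $C_2$ depending only on $\eb$, the size of the test over $\cN(\eb)$ tends to zero. For fixed $\sigma$ and $M$, its power tends to one uniformly over the Gaussian models with $1/M\le f\le M$ that satisfy either of the following conditions:
\begin{enumerate}
\item[(i)] there are no outliers and $\max_{h\le H}|\rho(h)|\ge C_2r_T$;
\item[(ii)] $\eb<1/2$, the model is in $\cP(\eb)$, and $\max_{h\le H}|\rho(h)|\ge C/\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on $\theta$ and consider first the null. Changing one $x_t$ changes each empirical distribution or characteristic function in the test by at most $C/T$. A deviation of $d_T/2$ at a given point thus has probability at most $4e^{-c\sqrt T}$. Take a union bound over lags, signs, frequencies and $O(T)$ quantiles, including left limits. With probability tending to one, all these functions are within $d_T$ of their means.

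On this event, (b) cannot occur. Indeed, if $F$ is the law of $x_t$, then $|E\psi_h^\pm|\le|\widehat F|^2$ and $|E\phi|\ge(1-2\eb)|\widehat F|$.

Suppose that (a) occurs. Let $G$ and $G_h$ be the empirical laws of $\theta_t$ and $\theta_{t+h}\pm\theta_t$. Write $P^\circ$ for the law of the difference of two independent draws from $P$, divided by $2s$. Put $\Gamma=F^\circ*F^\circ$, $B=G^\circ*G^\circ$ and $A=G_h^\circ$. The supremum distance is subadditive under convolution, so $\Gamma*B$ and $\Gamma*A$ are within $8d_T$ of $N(0,1)$ and $N(0,1-r)$. Also, $B(\{0\})\ge(1-\eb)^4$. Lemma \ref{lem:cramer} gives $r\le Cr_T$, a contradiction for large $C_2$.

For the power, take the lag that maximizes $|\rho(h)|$, and the sign for which $x_{t+h}\pm x_t$ has variance $2\sigma^2(1-|\rho(h)|)$. In case (i), both series in (a) are Gaussian, with correlation matrices of norm at most $2M^2$. Entrywise powers of a correlation matrix have no larger norm. A Hermite expansion therefore bounds the variance of each empirical distribution function by $C/T$ at every point. Chebyshev's inequality at $O(T^{1/4})$ quantiles shows that (a) occurs with probability $1-O(T^{-1/4})$.

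In case (ii), take $J\ge2/(1/2-\eb)$ and a grid point $u$ with $\frac1{16}\log T\le J^2\sigma^2u^2\le\frac18\log T$. By (\ref{eq:fejer}), some $j\le J$ has $|\widehat G_h(ju)|\ge c$. With $S=j^2\sigma^2u^2$, we get $|E\psi_h^\pm(ju)|\ge ce^{-S+S|\rho(h)|}$ and $|E\phi(ju)|^2\le e^{-S}$. The sampling errors are $o_P(d_T)$ by the Lipschitz bound in Theorem \ref{th:upper}, and $d_T=o(e^{-S})$. Since $S\ge c\log T$, (b) occurs with probability tending to one when $|\rho(h)|\ge C/\log T$.
\end{proof}

The rate in (ii) is optimal by Theorem \ref{th:lower} with $k=1$ and $\epsilon=\eb$. We show next that the rate in (i) is optimal too.

\subsection{Optimality of the test}

Here the noise is chosen to compensate for the marginal effect of the outliers. Deconvolving a normal law in this way is also the idea behind Maloshevskii's example for Sapogov's theorem; see Linnik and Ostrovskii (1977).

\begin{theorem}
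\label{th:freelower}
Let $0<\eb<1$ and $0<\delta<1$. For some $c>0$ and all $T\ge T_0$, the law of any clean Gaussian sample with $f\ge1-cr_T$ is within $\delta$, in total variation, of a model in $\cN(\eb)$ whose noise has a symmetric density. In particular, a test of size $\alpha$ over these null models has power at most $\alpha+\delta$ against every clean Gaussian series with $2\sum_{h\ge1}|\rho(h)|\le cr_T$.
\end{theorem}

\begin{proof}
Put $U=2\sqrt{\log T}$ and $V=2U\log U$, so that $V^{-2}$ has order $r_T$. Let $w$ be the probability density proportional to $Ve^{-U|x|}/(1+V^2x^2)$. Its normalizing constant is bounded above and below. Hence $\int e^{U|x|}w\le C_3$, and $w(x-z)/w(x)$ is bounded above and below for $|z|\le1/V$.

\emph{The kernel.} Let $Y$ have density proportional to $e^{-\cosh y}$, and let $\varphi$ be its characteristic function. Shifting the contour to $\operatorname{Im}y=\pm1$ gives $|\varphi(x)|+|\varphi'(x)|\le Ce^{-|x|}$. Thus $K(x)=V\kappa(Vx)\varphi(Ux)$ satisfies $|K|\le Cw$ and $|K'|\le CVw$. Moreover, $\widehat K(u)=E\widehat\kappa((u+UY)/V)\in[0,1]$, and
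\begin{equation}
\label{eq:flat}
1-\widehat K(u)\le P(|Y|>2\log U)\le Ce^{-U^2/2}\qquad\text{for }|u|\le V .
\end{equation}

\emph{The outliers.} Fix $0<\lambda\le\delta\eb/4$ such that $\lambda'=\lambda/(1-\lambda)$ satisfies $\lambda'C_3\le1/3$. Let $Q=(1-\lambda)\delta_0+\lambda w$. For $|z|\le c_1\lambda/V$, define
\[
Q_z=(1-\lambda)\{\delta_0+K(\cdot-z)-K\}+\lambda w(\cdot-z).
\]
Since $|K(x-z)-K(x)|\le C|z|Vw(x-z)$, a small $c_1$ makes $Q_z$ a probability law with mass $1-\lambda$ at zero. For all other $z$, put $Q_z=\delta_z*Q$.

\emph{The noise.} The even function
\[
F_0=\frac1{1-\lambda}\sum_{n\ge0}(-\lambda')^n\,g*w^{*n}
\]
satisfies $F_0*Q=g$. As $g(x-t)\le g(x)e^{xt}$, we have $g*w^{*n}(x)\le C_3^ng(x)$ for $|x|\le U$. Hence $F_0\ge g/2$ on $[-U,U]$. The weight $e^{U|x|}$ is submultiplicative, so $\int e^{U|x|}|F_0|\le Ce^{U^2/2}$, and therefore $\int_{|x|>U}|F_0|\le Ce^{-U^2/2}$. Restricting $F_0$ to $[-U,U]$ and normalizing gives a symmetric density $F$ with $\|F-F_0\|_1\le CT^{-2}$.

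\emph{The comparison.} Let $d_z=F_0*Q_z-g(\cdot-z)$. It vanishes for $|z|>c_1\lambda/V$, and otherwise
\[
d_z=(1-\lambda)F_0*(\delta_0-\delta_z)*(\delta_0-K).
\]
Since $|\widehat F_0(u)|\le2e^{-u^2/2}$, Fourier inversion and (\ref{eq:flat}) give $|d_z|\le Ce^{-U^2/2}$. Also, $\int e^{U|x|}|d_z|\le Ce^{U^2/2}$. Splitting the integral at $|x|=U$, we find
\begin{equation}
\label{eq:l1}
\|F*Q_z-g(\cdot-z)\|_1\le CUT^{-2}\qquad\text{for every }z .
\end{equation}

A Gaussian series with $f\ge1-cr_T$ equals in law, up to location and scale, $\xi_t+z_t$. Here $\xi$ is standard Gaussian white noise, and $z$ is an independent centred Gaussian process with variance at most $2cr_T$. Given $z$, draw $\theta_t$ independently from $Q_{z_t}$. Draw $x_t$ \textit{i.i.d.}\ from $F$, independently of $(z,\theta)$. By (\ref{eq:l1}), the laws of $x+\theta$ and $\xi+z$ are within $CU/T\le\delta/2$.

For small $c$, Chebyshev's inequality gives $P(|z_t|>c_1\lambda/V)\le\lambda$, so $P(\theta_t\ne0)\le2\lambda$. The number of outliers therefore exceeds $\eb T$ with probability at most $2\lambda/\eb\le\delta/2$. Setting $\theta=0$ on that event gives the required model. The last claim follows from $f\ge1-2\sum_{h\ge1}|\rho(h)|$.
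\end{proof}

\section{Conclusions}
\label{sec:concl}

Using a robust estimator of the autocorrelations does not make the usual significance bands valid under contamination. For additive outliers independent of the series, we have found the cost of validity. With Gaussian noise and a bounded spectral density, the optimal width on clean data is $T^{-1/(4k)}$, where $\epsilon_{k-1}<\eb<\epsilon_k$. One band attains this order and adapts optimally to the actual fraction of outliers, over the whole range if $\eb<1/2$ and for small fractions otherwise. If the distribution of the noise is unrestricted under the null, the detection rate against clean Gaussian alternatives is $1/\{\log T(\log\log T)^2\}$. Assuming symmetric noise does not improve it. Bands of width $T^{-1/2}$ thus require further assumptions on the outliers, such as serial independence.

Several questions remain. When $\eb$ equals a threshold, our results only place the rate between those of the two adjacent ranges. The constants have not been optimized, and we have not studied the procedures in small samples. Finally, the least favourable outliers for clean data are small, so it would be useful to know how much can be gained by assuming a minimum size.

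\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akhiezer, N.I. (1965). \textit{The Classical Moment Problem}. Oliver and Boyd.
\item Bartlett, M.S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \textit{Supplement to the Journal of the Royal Statistical Society}, 8.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Cai, T.T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Annals of Statistics}, 38.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Annals of Statistics}, 47.
\item Chang, C.C. and Politis, D.N. (2016). Robust autocorrelation estimation. \textit{Journal of Computational and Graphical Statistics}, 25.
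\item Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A.B. (2021). Adaptive robust estimation in sparse vector model. \textit{Annals of Statistics}, 49.
\item D\"urre, A., Fried, R. and Liboschik, T. (2015). Robust estimation of (partial) autocorrelation. \textit{WIREs Computational Statistics}, 7.
\item Fox, A.J. (1972). Outliers in time series. \textit{Journal of the Royal Statistical Society B}, 34.
\item Jin, J. and Cai, T.T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \textit{Journal of the American Statistical Association}, 102.
\item Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \textit{IEEE Transactions on Information Theory}, 71.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields}, 113.
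\item L\'evy-Leduc, C., Boistard, H., Moulines, E., Taqqu, M.S. and Reisen, V.A. (2011). Robust estimation of the scale and of the autocovariance function of Gaussian short- and long-range dependent processes. \textit{Journal of Time Series Analysis}, 32.
\item Linnik, Yu.V. and Ostrovskii, I.V. (1977). \textit{Decomposition of Random Variables and Vectors}. American Mathematical Society.
\item Ma, Y. and Genton, M.G. (2000). Highly robust estimation of the autocovariance function. \textit{Journal of Time Series Analysis}, 21.
\item Monta\~n\'es, A. and Ruiz, E. (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.
\item Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\end{list}

\end{document}
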